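# Impact of Message Dimension on Linear Distributed Load Tracking in Radial DC Microgrids: A Sum Rule and a Sharp Limit

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper determines, up to absolute constants, how well linear distributed algorithms can perform optimal load tracking and allocation (OLTA) in a DC microgrid (MG) when neighbors exchange few signals. Loads are Gaussian random walks observed in white noise, with uniform statistics and comparable line resistances. The algorithms are time invariant or periodic, with a period no longer than the fastest tracking time scale, and send $b$ real numbers per link per period. The main result is a lower bound for a chain of feeders. The excess dispatch cost of every such algorithm is at least a constant times $1+\log(2\kappa)/b$ times that of the centralized Kalman filter, where $\kappa$ is the condition number of the dispatch problem. The bound allows unlimited local memory and a different filter at every agent, designed with full knowledge of the network. It follows from a Bode-type sum rule for heterogeneous causal cascades. An explicit algorithm attains the same factor on every radial network. On a lossless chain of $n$ feeders, the best cost per feeder with one signal has order $\log^2 n$, against $\log n$ for the Kalman filter and at least $\sqrt n$ for the gradient algorithm.**

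***Index Terms*— DC microgrids, distributed tracking, Kalman filter, performance limits, Bode integrals.**

## NOMENCLATURE

*OLTA*: Optimal load tracking and allocation
*MG*: Microgrid
*LTI*: Linear time invariant

## I. INTRODUCTION

DC MGs that supply trolleybuses and charging stations must keep redistributing a load that never settles. The controllers are spread along the lines, their measurements are noisy, and each talks only to its neighbors.

Xie, Nazari, Wang, Yin, and Chen [1] cast this task as an adaptive filtering problem. They analyzed a strictly distributed gradient recursion, in the tradition of [2], and found the step size that best balances noise against load drift. Markovian targets were treated in [3]. The recursion is chosen in [1] for its Cramér–Rao efficiency, which concerns a fixed parameter. For drifting loads, the underlying question remains: how much of the error is irreducible, and how much can a better distributed algorithm remove?

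The literature on distributed Kalman filtering mostly gives constructions. For example, [4] optimizes the gains of a fixed architecture, and [5] decomposes the steady-state Kalman filter using messages whose size is the smaller of the state dimension and the number of sensors. In OLTA both numbers grow with the network.

The closest lower bounds concern consensus networks and vehicle strings. Scaling laws for network coherence are proved in [6] for static feedback and in [7] for one controller state per site. Both assume spatial invariance, which matters because site-dependent gains can change the scaling [8]. Whether more local states remove such limitations is raised as an open question in [7], [9]. Reference [10] traces incoherence to the local measurements themselves. Bode-type arguments give conditions for string instability of heterogeneous formations in [11]; see also [12]. These results do not quantify the variance as a function of the message size. To our knowledge, no such bound is available for heterogeneous filters of unrestricted order.

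This paper gives a sharp one. It uses the model of [1] with Gaussian random-walk loads, uniform statistics, and comparable resistances. It covers linear algorithms that send $b$ numbers per link per period, the period being at most the fastest tracking time scale. The contributions are as follows. 1) On a chain, every such algorithm loses a factor of order at least $1+\log(2\kappa)/b$ to the centralized optimum. No symmetry or bound on memory is assumed. 2) The cause is identified as a sum rule: a causal cascade carrying $b$ signals can average coherently over only $O(b)$ matched space-time scales. 3) A matching algorithm is given for every radial network. 4) For LTI consensus controllers with noisy relative measurements, the sum rule yields a coherence bound that holds for any number of local states.

Section II states the problem, and Section III presents the centralized benchmark and the algorithm. The performance limits appear in Section IV, their consequences in Section V, and open questions in Section VI. Proofs are collected in the Appendix.

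*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\iota=\sqrt{-1}$. The unit delay is $\zeta$. For $K(\zeta)=\sum_{k\ge0}K_k\zeta^k$, put $\|K\|_2^2=\sum_k\|K_k\|_F^2$, and write $K\in H^2$ if this is finite. Logarithms are to base two. The letters $c,C$ denote positive absolute constants, and $f\asymp g$ means $cg\le f\le Cg$.

## II. PROBLEM FORMULATION

### A. Motivating Scenarios

Consider feeders along a transit corridor. A load imbalance spread over $D$ feeders is harder to detect than a local one, and the Kalman filter corrects it on a time scale proportional to $D$. A long corridor therefore involves many space-time scales at once.

Local memory is cheap, and each controller can be tuned separately. One may then hope that a single signal can serve all scales, each in its own frequency band, with different controllers filtering different bands. We show that causality limits every linear time-invariant scheme of this kind.

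### B. Mathematical Formulation and Assumptions

The network is a tree with $n\ge2$ feeders and incidence matrix $M\in\mathbb R^{n\times(n-1)}$. As in [1], the supplies $u$, line currents $x$, and loads $\ell$ satisfy $u=Mx+\ell$, and the performance index is
$$J=\tfrac12(x^\top Rx+u^\top u).$$
Put $L=M^\top M$, $G=R+L$, and $\kappa=\|G\|\|G^{-1}\|$. The optimal dispatch is $x^*=-G^{-1}M^\top\ell$. Loads and observations follow
$$\ell(k)=\ell(k-1)+\varepsilon w(k),\qquad y(k)=Gx^*(k)+d(k).\tag{1}$$

*Assumption 2.1:* $R$ is diagonal and $(r/2)I\le R\le rI$ for some $r\in[0,1]$.

*Assumption 2.2:* $w(k)$ and $d(k)$, $k\ge0$, are independent standard Gaussian vectors, $\varepsilon>0$, and all signals vanish for $k<0$.

The weights of the case study in [1] satisfy Assumption 2.1. With $\tilde x=x-x^*$, we measure performance by the excess of $J$ over its minimum:
$$\mathcal J=\limsup_{T\to\infty}\frac1{2T}\sum_{k<T}E[\tilde x^\top(k)G\tilde x(k)].$$

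One agent is attached to each line $e$. It reads $y_e$ and sets $x_e$. Two agents are neighbors if their lines share a feeder.

*Definition 2.1:* For integers $b,h\ge1$, the class $\mathcal A(b,h)$ consists of the algorithms in which:

1. every agent is a causal linear system with $h$-periodic coefficients, of any finite or infinite order;
2. every agent sends at most $b$ real numbers to each neighbor per period, on a fixed periodic schedule, and a message sent at time $k$ is available at time $k+1$.

The agents may all differ, and their coefficients may depend on the whole network and on $\varepsilon$. The case $h=1$ is the LTI case. The gradient recursion of [1],
$$x(k+1)=x(k)+\mu(y(k)-Gx(k)),\tag{2}$$
belongs to $\mathcal A(1,1)$.

*Assumption 2.3:* $\varepsilon h\|G\|^{1/2}\le1$.

Thus a period does not exceed the time scale $1/(\varepsilon\|G\|^{1/2})$ of the fastest tracking.

### C. A DC MG Example

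*Example 2.1 (chain):* Line $e$ joins feeders $e$ and $e+1$, so that $(M^\top\ell)_e=\ell_e-\ell_{e+1}$ and $G$ is tridiagonal. Put
$$N=\min\{n,r^{-1/2}\},$$
with $N=n$ if $r=0$. This is the distance over which it pays to share load.

## III. GLOBAL OPTIMALITY AND DISTRIBUTED ALGORITHMS

### A. The Centralized Optimum

Let $\mathcal J_c$ be the least value of $\mathcal J$ over all causal estimators, linear or not, that see every observation without delay.

*Lemma 3.1:* Under Assumptions 2.1–2.3, $\mathcal J_c\asymp\varepsilon\operatorname{Tr}G^{-1/2}$ on every radial network. On the chain, $\kappa\asymp N^2$ and $\mathcal J_c\asymp\varepsilon n\log(2\kappa)$.

### B. Distributed Optimization Algorithms

First let $h=1$. The algorithm divides the relevant frequencies into bands of $\nu$ octaves and assigns one signal to each band. Put
$$b'=\min\{b,\lceil\log(2\sqrt\kappa)\rceil\},\qquad \nu=\lceil\log(2\sqrt\kappa)/b'\rceil .$$
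For $m=1,\dots,b'$, the upper band edge is $\alpha_m=\varepsilon\|G\|^{1/2}2^{-(m-1)\nu}$. The lower edge is $a_m=\alpha_{m+1}$ for $m<b'$, and $a_{b'}=0$. With $s=2(1-\zeta)/(1+\zeta)$, define the scalar filters
$$\chi_m=\frac{\alpha_m}{s+\alpha_m}-\frac{a_m}{s+a_m},\qquad Y_m(s)=\frac1{2(s+a_m)}+\frac1{2\nu}\sum_{j=0}^{\nu-1}\frac1{s+2^{-j}\alpha_m},$$
$$F_m=\varepsilon^2\Big(\frac{Y_m(s)}{s+a_m}-c_m\Big),\qquad c_m=\frac{Y_m(2)}{2+a_m}\le\frac14 .$$
The algorithm is
$$\xi_m=F_m(\chi_my-G\xi_m),\qquad x=\sum_{m=1}^{b'}\xi_m.\tag{3}$$
Since $F_m$ vanishes at $\zeta=0$, the value $\xi_m(k)$ uses the neighbors' values only up to time $k-1$. Each agent transmits its $b'$ entries of the $\xi_m$ and stores $O(b'\nu)=O(\log2\kappa)$ numbers.

For $h>1$, replace $\varepsilon$ by $\varepsilon h$, run (3) once per period on the period averages of $y$, and hold $x$ constant within each period.

*Remark 3.1:* The ingredients of (3) are known. Averaging momenta with geometrically spaced damping is the idea of [13], and is close to the realization of fractional-order filters in [14]. Parallel recursions in a network matrix appear in [15]. The role of (3) here is to show that the lower bound is sharp.

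## IV. PERFORMANCE LIMITS

### A. A Lower Bound for All Linear Algorithms

*Theorem 4.1:* Under Assumptions 2.1–2.3, every algorithm in $\mathcal A(b,h)$ on the chain satisfies
$$\mathcal J\ge c\Big(1+\frac{\log(2\kappa)}b\Big)\mathcal J_c .$$

*Remark 4.1:* The proof uses only that $b$ numbers per period cross each link in each direction, so the bound also holds when messages are relayed without latency. Consider an LTI algorithm with $m$ states per agent and arbitrary block-tridiagonal state-space matrices. Only $m$ states and one observation cross a link, so the bound holds with $b=m+1$.

### B. A Matching Upper Bound

*Theorem 4.2:* Under Assumptions 2.1–2.3, on every radial network, the algorithm of Section III-B belongs to $\mathcal A(b,h)$, is internally stable, and satisfies
$$\mathcal J\le C\Big(1+\frac{\log(2\kappa)}b\Big)\mathcal J_c .$$

*Corollary 4.1:* On the chain, under Assumptions 2.1–2.3,
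$$\inf_{\mathcal A(b,h)}\mathcal J\asymp\varepsilon n\Big(\log(2\kappa)+\frac{\log^2(2\kappa)}b\Big),$$
uniformly in $n,r,\varepsilon,b$, and $h$.

Hence, within this class, order $\log(2\kappa)$ signals per link are sufficient on every radial network, and necessary on the chain, to come within a constant factor of the centralized optimum.

### C. The Sum Rule Behind the Lower Bound

For $i\in\mathbb Z$, let $A_i(\zeta)$ and $B_i(\zeta)$ be analytic in $|\zeta|<1$, of sizes $\rho_i\times\rho_{i-1}$ and $\rho_i\times1$. We call this a *passive cascade of width $\beta\ge1$* if $\|[A_i\ B_i]\|\le1$, $\rho_i\le\beta$, and $\rho_i=0$ for $i\notin\{1,\dots,n\}$. Define
$$A(i,D)=A_iA_{i-1}\cdots A_{i-D+1},\qquad Z(i,D)=\sum_{k=0}^{D-1}A(i,k)B_{i-k},$$
with $A(i,0)=I$. Thus $Z(i,D)$ is the response at site $i$ to a common input applied at the last $D$ sites. For nonnegative functions $g_i(\zeta)$ and $\sigma>0$, put
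$$\langle g\rangle_\sigma=\sum_{i\in\mathbb Z}\int_{\mathbb R}g_i(e^{-\sigma-\iota t})\,\mu_\sigma(dt),\qquad \mu_\sigma(dt)=\frac\pi{4\sigma}\operatorname{sech}^2\!\Big(\frac{\pi t}{2\sigma}\Big)dt .$$
Here $\mu_\sigma$ is a probability measure. The quantity
$$U(D,\sigma)=D^{-1}\big\langle\|Z(\cdot,D)\|^2\big\rangle_\sigma$$
measures how coherently the cascade averages $D$ inputs on the time scale $1/\sigma$. It is at most $n$.

*Proposition 4.1 (sum rule):* For every passive cascade of width $\beta$ and every $\sigma>0$,
$$\sum_{p=0}^\infty U(2^p,2^{-p}\sigma)\le80\,n\beta .$$

*Remark 4.2:* Informally, to average at one scale a signal must forget distant inputs at that frequency. By causality, this attenuation delays all lower frequencies. The delays accumulate until the signal is too slow for the larger scales. The proof uses Hirschman's interpolation inequality [16]; the measures $\mu_\sigma$ also occur in the trace inequalities of [17].

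*Proposition 4.2:* Consider the chain under Assumption 2.1, with $N\ge24$ and $0<\varepsilon\le1$. Let $T_w,T_d\in H^2$ have sizes $n\times n$ and $n\times(n-1)$, and satisfy
$$\frac{1-\zeta}\varepsilon T_w+T_dM^\top=MG^{-1}M^\top.\tag{4}$$
Suppose that in both matrices, for all $i$ and $|\zeta|<1$, the blocks (rows $\ge i$, columns $\le i$) and (rows $\le i$, columns $\ge i$) have rank at most $\beta$, where $\beta\ge1$. Then
$$\|T_w\|_2^2+\|T_d\|_2^2\ge c\,\varepsilon n\log^2(2N)/\beta .$$

For an LTI algorithm, $T_w$ and $T_d$ are the maps from $w$ and $d$ to the supply error $M\tilde x$. Identity (4) says that a load change exactly masked by the noise goes uncorrected.

## V. CASE STUDIES FOR EVALUATION

The following examples are analytical.

*Example 5.1 (the gradient recursion):* Take the chain with $R=rI$, and let $\lambda_k$ be the eigenvalues of $L$. For $0<\mu<2/\|G\|$, the stationary variances of the modes of (2) give
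$$2\mathcal J=\sum_k\frac{\mu+\varepsilon^2\lambda_k/(\mu(r+\lambda_k)^2)}{2-\mu(r+\lambda_k)}\ge\varepsilon\Big((n-1)\sum_k\frac{\lambda_k}{(r+\lambda_k)^2}\Big)^{1/2}.$$
At least $cn/N$ eigenvalues have order $N^{-2}$. Hence $\mathcal J\ge c\varepsilon n\kappa^{1/4}$ for every step size. For $r=0$, under Assumptions 2.2 and 2.3, the results compare as follows.

| Algorithm | Order of $\mathcal J/(\varepsilon n)$ |
|---|---|
| Centralized Kalman filter | $\log n$ |
| Best in $\mathcal A(b,h)$ | $\log n+(\log^2n)/b$ |
| Recursion (2), any step size | at least $\sqrt n$ |

So on a long chain most of the step-size tradeoff of [1] can be removed with no additional communication. One logarithmic factor cannot be removed within $\mathcal A(1,1)$.

*Example 5.2 (dimension versus rate):* Let $h=b=\lceil\log2\kappa\rceil$, with $\varepsilon$ small enough for Assumption 2.3. On the chain, the periodic algorithm sends at most one number per step and has $\mathcal J\le C\mathcal J_c$. Every LTI algorithm that sends one number per step has $\mathcal J\ge c\log(2\kappa)\mathcal J_c$. The scarce resource is therefore the number of distinct signals, rather than their rate. This is a quantitative counterpart of the advantage of time-varying decentralized feedback found in [18].

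*Example 5.3 (coherence):* Let $n\ge24$ vehicles on a line obey $p(k)=p(k-1)+v(k-1)+\varepsilon w(k)$, with $0<\varepsilon\le1$ and noises as in Assumption 2.2. Vehicle $i<n$ measures $p_{i+1}-p_i+d_i$. Each vehicle computes $v_i$ with an arbitrary causal LTI controller and sends $b$ numbers per step to each neighbor.

Let $T_w,T_d$ be the closed-loop maps to the deviation of $p$ from its average. If $d=\varepsilon M^\top w/(1-\zeta)$, all measurements vanish and $v=0$. This gives (4) with $R=0$. The blocks in Proposition 4.2 have rank at most $b+3$, accounting for the messages, the sensed position, row $i$, and the average. Hence the stationary variance per vehicle is at least $c\varepsilon(\log^2n)/b$, whatever the orders and gains of the controllers. This concerns noisy measurements, which the models of [6], [7] do not include.

## VI. CONCLUDING REMARKS

For linear algorithms with short periods and random-walk loads, $b$ signals per link cost a factor of order $1+\log(2\kappa)/b$ relative to the Kalman filter. The factor is achieved on every radial MG and cannot be improved on a chain, even with unlimited memory and individually designed agents.

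The constants have not been optimized. The results are scaling laws and give no useful numerical bound for a six-feeder system such as that of [1]. The leading constant and the optimal factor for each individual tree remain open. Nonlinear or aperiodic algorithms, load trends with nonzero mean, and link failures are not covered.

## APPENDIX

### Proof of Lemma 3.1

The signal $Gx^*=-M^\top\ell$ is a random walk with step covariance $\varepsilon^2L$, observed in unit white noise. In an eigenbasis of $L$ it splits into independent scalar problems with step variances $q=\varepsilon^2\lambda_k\le1$. The stationary Kalman variance is
$$p(q)=\tfrac12\big(\sqrt{q^2+4q}-q\big)\in[\sqrt q/2,\sqrt q],$$
and $2\mathcal J_c=\operatorname{Tr}(G^{-1}p(\varepsilon^2L))$. Since $(rI+L)/2\le G\le rI+L$,
$$\mathcal J_c\asymp\varepsilon\Sigma_1,\quad \operatorname{Tr}G^{-1/2}\asymp\Sigma_2,\qquad \Sigma_1=\sum_k\frac{\sqrt{\lambda_k}}{r+\lambda_k},\quad\Sigma_2=\sum_k\frac1{\sqrt{r+\lambda_k}}.$$
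Clearly $\Sigma_1\le\Sigma_2$, and the terms with $\lambda_k\ge r$ agree within a factor $\sqrt2$.

Order the $\lambda_k$ increasingly; they are the positive eigenvalues of $MM^\top$. Walk around the tree, crossing each line twice. Pulling a function on the feeders back to this path of $2n-1$ vertices doubles its sum of squared differences and does not decrease its sum of squares. The min-max principle gives
$$\lambda_k\ge2\sin^2\frac{\pi k}{4n-2}\ge\frac{k^2}{2n^2}.$$
Thus at most $n\sqrt{2r}$ eigenvalues are below $r$, and they contribute at most $\sqrt2\,n$ to $\Sigma_2$. Together with $\operatorname{Tr}L=2(n-1)$, the same bound puts at least half of the eigenvalues in $[1/128,8]$, so $\Sigma_1\ge cn$. Hence $\Sigma_1\asymp\Sigma_2$.

On the chain, $\lambda_k=4\sin^2(\pi k/2n)\asymp k^2/n^2$. Therefore $\kappa\asymp N^2$ and $\Sigma_2\asymp\sum_k\min\{N,n/k\}\asymp n\log(2N)$. ∎

### Proof of Proposition 4.1

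*Step 1: Interpolation.* Let $X(z)$ be an analytic matrix function with $\|X\|\le1$ on $\operatorname{Re}z>0$. We claim that
$$\int\operatorname{Tr}[(XX^*)^2](\sigma/2+\iota t)\,\mu_{\sigma/2}(dt)\le\int\|X(\sigma+\iota t)\|_F^2\,\mu_\sigma(dt).\tag{5}$$
Fix $z_0=\sigma/2+\iota t_0$. Let $u_l,v_l$ be singular vectors of $X(z_0)$, and put $f_l(z)=u_l^*X(z)v_l$, so that $|f_l|\le1$.

On each side of the strip $0<\operatorname{Re}z<\sigma$, the harmonic measure seen from $z_0$ has density $\frac12k_\sigma(t-t_0)$, where $k_\sigma(t)=\sigma^{-1}\operatorname{sech}(\pi t/\sigma)$ is a probability density. Since $\log|f_l|$ is subharmonic and nonpositive,
$$\log|f_l(z_0)|\le\tfrac12\int k_\sigma(t-t_0)\log|f_l(\sigma+\iota t)|\,dt .$$
Jensen's inequality gives $|f_l(z_0)|^4\le\int k_\sigma(t-t_0)|f_l(\sigma+\iota t)|^2dt$. Sum over $l$, using $\sum_l|f_l|^2\le\|X\|_F^2$, and integrate against $\mu_{\sigma/2}(dt_0)$.

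The Fourier transforms of $k_\sigma$ and $\mu_\sigma$ are $1/\cosh(\sigma\omega/2)$ and $\sigma\omega/\sinh(\sigma\omega)$. Hence $\mu_{\sigma/2}*k_\sigma=\mu_\sigma$, and (5) follows.

*Step 2: A potential.* The matrix
$$[A(i,D),\ A(i,D-1)B_{i-D+1},\ \dots,\ B_i]$$
is a product of contractions. Therefore
$$\big\|[A(i,D),\ D^{-1/2}Z(i,D)]\big\|\le1.\tag{6}$$
Also $A(i,2D)=A(i,D)A(i-D,D)$ and
$$Z(i,D+D')=Z(i,D)+A(i,D)Z(i-D,D').\tag{7}$$
Define
$$P(D,\sigma)=\big\langle\|A(\cdot,D)\|_F^2\big\rangle_\sigma,\qquad V(D,\sigma)=D^{-1}\big\langle\|A(\cdot,D)Z(\cdot-D,D)\|^2\big\rangle_\sigma .$$
Put $\tau=1/6$ and $\zeta=e^{-z}$, and consider
$$X_1=[A(i-D,D),\ \tau^{z/\sigma}D^{-1/2}Z(i-D,D)],\qquad X_2=A(i,D).$$
By (6), both are analytic contractions on $\operatorname{Re}z>0$. Moreover,
$$\|X_2X_1\|_F^2=\operatorname{Tr}(X_1X_1^*X_2^*X_2)\le\tfrac12\operatorname{Tr}[(X_1X_1^*)^2]+\tfrac12\operatorname{Tr}[(X_2X_2^*)^2].$$
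Integrate this on $\operatorname{Re}z=\sigma/2$, apply (5), and sum over $i\in\mathbb Z$. The factor $|\tau^{z/\sigma}|^2$ equals $\tau$ on $\operatorname{Re}z=\sigma/2$ and $\tau^2$ on $\operatorname{Re}z=\sigma$. We obtain
$$P(2D,\sigma/2)+\tau V(D,\sigma/2)\le P(D,\sigma)+\tfrac12\tau^2U(D,\sigma).\tag{8}$$

*Step 3: Summation.* Let $S(\sigma)$ be the sum in the proposition, and let $S^*=\sup_\sigma S(\sigma)$. Since $Z(i,D)$ has at most $n$ nonzero terms, $U(D,\sigma)\le n\min\{1,n/D\}$. Thus $S^*<\infty$.

Sum (8) over the pairs $(2^p,2^{-p}\sigma)$. The terms $P$ telescope, and $P(1,\sigma)\le n\beta$, so
$$\sum_pV(2^p,2^{-p-1}\sigma)\le6n\beta+S^*/12 .$$
By (7) and $\|u+v\|^2\le\frac32\|u\|^2+3\|v\|^2$,
$$U(2D,\sigma/2)\le\tfrac34U(D,\sigma/2)+\tfrac32V(D,\sigma/2).$$
Summing over the same pairs and adding $U(1,\sigma)\le n$ gives
$$S(\sigma)\le n+\tfrac34S^*+9n\beta+\tfrac18S^* .$$
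Hence $S^*\le8n(1+9\beta)\le80n\beta$. ∎

### Proof of Proposition 4.2

*Step 1: A passive normal form.* Let $K=(K_{ij})_{1\le j\le i\le n}$ be a triangular array of $H^2$ functions, with $K_{ij}=0$ for other indices. Suppose that each block $K^{[i]}=(K_{i'j})_{i'\ge i,\,j\le i}$ has rank at most $\beta$ throughout the disc. We construct an analytic version of the input-normal realization of [19].

We use the Beurling–Lax–Halmos theorem [20]. Every closed subspace of $H^2(\mathbb C^{1\times i})$ that is invariant under multiplication by $\zeta$ equals $H^2(\mathbb C^{1\times\rho})\Phi$ for some $\rho\ge0$. Here $\Phi$ is bounded and analytic, with $\Phi\Phi^*=I_\rho$ almost everywhere on the circle.

Let $\Phi_i$, with $\rho_i$ rows, correspond to the smallest such subspace containing the rows of $K^{[i]}$. Point evaluation is continuous on $H^2$, so the rows of $\Phi_i(\zeta)$ lie in the row space of $K^{[i]}(\zeta)$. Some maximal minor of $\Phi_i$ is not identically zero, and hence $\rho_i\le\beta$.

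A row of $K^{[i]}$ with its last entry deleted is a row of $K^{[i-1]}$. Consequently
$$\Phi_i=[A_i\ B_i]\operatorname{diag}(\Phi_{i-1},1)$$
for some $A_i,B_i\in H^2$, with $\Phi_0$ empty. On the circle, $[A_i\ B_i]=\Phi_i\operatorname{diag}(\Phi_{i-1},1)^*$ is a contraction, so it is also a contraction in the disc. We have obtained a passive cascade of width $\beta$.

Row $i$ of $K$ equals $C_i\Phi_i$ for a row vector $C_i\in H^2$ of the same norm. Thus
$$K_{i,i-k}=C_iA(i,k)B_{i-k},\qquad\sum_i\|C_i\|_2^2=\|K\|_2^2 .$$

*Step 2: An estimate for triangular arrays.* A *profile of width $D$* is a nonincreasing $f:\{0,1,\dots\}\to[0,1]$ with $f(D)=0$. Write $(Kf)_i=\sum_kf(k)K_{i,i-k}$. Let $\sigma_q=\varepsilon2^{-q}$, and let $f_q$ be a profile of width $2^q$. We claim that
$$\sum_{q\ge0}2^{-q}\langle|Kf_q|\rangle_{\sigma_q}\le C\sqrt{n\beta/\varepsilon}\,\|K\|_2.\tag{9}$$

We have $(Kf_q)_i=C_iZ_i^{(q)}$, where
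$$Z_i^{(q)}=\sum_{D=1}^{2^q}(f_q(D-1)-f_q(D))\,Z(i,D).$$
The weights are nonnegative and sum to at most one. Expand each $D$ in binary, and use (7) together with the shift invariance of the sum over $i$. This gives
$$2^{-q/2}\big\langle\|Z^{(q)}\|^2\big\rangle_{\sigma_q}^{1/2}\le\sum_{k=0}^q2^{-k/2}U(2^{q-k},\sigma_q)^{1/2}.$$
For fixed $k$, Proposition 4.1 with $\sigma=\sigma_k$ gives $\sum_{q\ge k}U(2^{q-k},\sigma_q)\le80n\beta$. By Minkowski's inequality,
$$\sum_q2^{-q}\big\langle\|Z^{(q)}\|^2\big\rangle_{\sigma_q}\le Cn\beta.\tag{10}$$

Next let $e_k$ be the norm of the $k$th Taylor coefficient of $C_i$. For integers $m\ge0$,
$$\sum_q\sigma_qe^{-\sigma_qm}\le2\int_0^1e^{-\sigma m}d\sigma\le\frac4{m+1}.$$
Hilbert's inequality then yields
$$\sum_q\sigma_q\sup_t\|C_i(e^{-\sigma_q-\iota t})\|^2\le4\sum_{k,l\ge0}\frac{e_ke_l}{k+l+1}\le4\pi\|C_i\|_2^2 .$$
Summing over $i$ gives $\sum_q2^{-q}\langle\|C_\cdot\|^2\rangle_{\sigma_q}\le4\pi\|K\|_2^2/\varepsilon$. This, (10), and the Cauchy–Schwarz inequality prove (9).

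*Step 3: A masked load.* Let $D=2^q\le N/12$ and $D<i\le n-D$. Consider the tent-shaped load $\varphi_j=(1-|j-i|/D)_+$, for which $\|\varphi\|^2\le D$. Its optimal currents and supplies are $x^\circ=-G^{-1}M^\top\varphi$ and $\psi=\varphi+Mx^\circ$.

Optimality gives $Rx^\circ+M^\top\psi=0$ and $x^{\circ\top}Rx^\circ+\|\psi\|^2\le\|\varphi\|^2$. Hence $\|\psi\|^2\le D$ and $\|M^\top\psi\|^2=\|Rx^\circ\|^2\le rD$. Summing the differences of $\psi_j^2$ from the index where it is smallest gives
$$\psi_i^2\le\|\psi\|^2/n+2\|\psi\|\|M^\top\psi\|\le3D/N\le1/4 .$$
Therefore $(MG^{-1}M^\top\varphi)_i=1-\psi_i\ge1/2$.

Write $\bar i=n+1-i$, and define four triangular arrays and profiles of width $D$, for $k\ge0$:
$$\begin{aligned}
K^1_{i,i-k}&=(T_w)_{i,i-k},& f^1(k)&=(1-k/D)_+,\\
K^2_{\bar i,\bar i-k}&=(T_w)_{i,i+1+k},& f^2(k)&=(1-(k+1)/D)_+,\\
K^3_{i,i-k}&=(T_d)_{i,i-1-k},& f^3(k)&=\mathbf 1_{\{k<D\}},\\
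K^4_{\bar i,\bar i-k}&=(T_d)_{i,i+k},& f^4(k)&=\mathbf 1_{\{k<D\}}.
\end{aligned}$$
Entries out of range are zero. The arrays do not depend on $D$. They use disjoint entries of $T_w$ and $T_d$, and they satisfy the rank condition of Step 1.

The vector $M^\top\varphi$ equals $-1/D$ on $[i-D,i-1]$, equals $1/D$ on $[i,i+D-1]$, and vanishes elsewhere. Applying row $i$ of (4) to $\varphi$ gives
$$\frac{1-\zeta}\varepsilon\big[(K^1f^1)_i+(K^2f^2)_{\bar i}\big]+\frac1D\big[(K^4f^4)_{\bar i}-(K^3f^3)_i\big]=1-\psi_i\ge\frac12 .$$
Take $\zeta=e^{-\sigma_q-\iota t}$ with $|t|\le\sigma_q$. Then $|1-\zeta|/\varepsilon\le\sqrt2/D$. These $t$ have $\mu_{\sigma_q}$-measure $\tanh(\pi/2)>1/2$, and there are at least $n/2$ admissible indices $i$. Hence
$$\frac n8\le\sqrt2\,2^{-q}\sum_{l=1}^4\langle|K^lf^l|\rangle_{\sigma_q}.$$
At least $c\log(2N)$ values of $q$ satisfy $2^q\le N/12$. Summing over them and applying (9),
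$$n\log(2N)\le C\sqrt{n\beta/\varepsilon}\,\big(\|T_w\|_2^2+\|T_d\|_2^2\big)^{1/2}.$$
Squaring gives the result. ∎

### Proof of Theorem 4.1

Since $\mathcal J\ge\mathcal J_c$, Lemma 3.1 reduces the claim to
$$\mathcal J\ge c\,\varepsilon n\log^2(2N)/b\quad\text{for }N\ge24 .$$
We may assume $\mathcal J<\infty$. For a transfer matrix $X$, put
$$\mathcal E_\varepsilon(X)=\|G^{1/2}X\|_2^2+\varepsilon^2\Big\|G^{1/2}\frac{X-G^{-1}}{1-\zeta}M^\top\Big\|_2^2.\tag{11}$$
By (1), the LTI algorithm $x=Xy$ has $2\mathcal J=\mathcal E_\varepsilon(X)$.

*Step 1: Removing the period.* At each phase of the period, $E[\tilde x^\top G\tilde x]$ is nondecreasing from one period to the next, and $2\mathcal J$ is the average of the $h$ limits. Fix a phase, and group time into blocks of $h$ steps ending at that phase. Discarding the disturbances before the first full block can only reduce the variance.

At the block rate the algorithm is causal and LTI. Let $X_j(\zeta)$ map $y$ at step $j$ of a block to $x$ at its last step, and define
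$$X=\sum_{j=1}^h\vartheta_jX_j,\qquad\vartheta_j=\frac jh+\Big(1-\frac jh\Big)\zeta .$$
Since $|\vartheta_j|\le1$ on the circle, the noise contributes $\sum_j\|G^{1/2}X_j\|_2^2\ge\|G^{1/2}X\|_2^2/h$.

Replacing $w$ by its block averages is a conditional expectation, so it can only reduce the contribution of the drift. After this replacement, the load at the ends of the blocks is a random walk $\hat\ell$ with step covariance $\varepsilon^2hI$, and the load at step $j$ is $\vartheta_j\hat\ell$. The resulting error at the last step is $-(X-G^{-1})M^\top\hat\ell$. The limit at this phase is therefore at least $\mathcal E_{\varepsilon h}(X)/h$.

*Step 2: Ranks.* Suppose $y$ is supported on the agents $1,\dots,i$. The remaining agents then form a causal block-rate LTI system whose only inputs are the at most $b$ numbers per block sent across the link. So the block (rows $>i$, columns $\le i$) of $X$ is a product of two power series with inner dimension $b$. Its minors of order $b+1$ vanish identically. The opposite block behaves in the same way.

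The corresponding blocks of $G^{-1}$ have rank at most one, because $G$ is tridiagonal. Put
$$T_w=-\varepsilon hM\frac{X-G^{-1}}{1-\zeta}M^\top,\qquad T_d=MX .$$
Entry $(i,j)$ of either matrix involves only rows $i-1,i$ and columns $j-1,j$ of $X-G^{-1}$ or $X$. After the two rows nearest the diagonal are deleted, each block in Proposition 4.2 therefore has rank at most $b+1$. So we may take $\beta=b+3$.

These matrices satisfy (4) with $\varepsilon h\le1$ in place of $\varepsilon$. Since $M^\top M\le G$, Proposition 4.2 gives
$$\frac{\mathcal E_{\varepsilon h}(X)}h\ge\frac{\|T_w\|_2^2+\|T_d\|_2^2}h\ge\frac{c\,\varepsilon n\log^2(2N)}{b+3}.$$
This holds at every phase. ∎

### Proof of Theorem 4.2

*Step 1: Modal form.* Let $h=1$. Fix an eigenvalue $g$ of $G$, and put $\gamma=\varepsilon\sqrt g\le\alpha_1\le1$. Define
$$\gamma_m^2=\frac{\gamma^2}{1-c_m\gamma^2}\in[\gamma^2,\tfrac43\gamma^2],\qquad W_m=\frac1{s+a_m+\gamma_m^2Y_m}.$$
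Direct calculation gives
$$S_m:=\frac1{1+gF_m}=\frac{\gamma_m^2}{\gamma^2}(s+a_m)W_m,\qquad1-S_m=\gamma_m^2\big(Y_m-c_m(s+a_m)\big)W_m .$$
We have $\operatorname{Re}(1/W_m)>0$ on $\operatorname{Re}s\ge0$, away from the poles of $Y_m$. Also $1+gF_m\neq0$ at $s=\infty$. Thus $1+gF_m$ has no zero in $|\zeta|\le1$, and (3) is internally stable when the scalar filters are realized minimally.

Let $X$ be the transfer matrix of (3), and let $H$ be the value of $GX$ on this mode. Since $\sum_m\chi_m=\alpha_1/(s+\alpha_1)$,
$$H=\sum_m\chi_m(1-S_m),\qquad1-H=\frac s{s+\alpha_1}+\sum_m\chi_mS_m.\tag{12}$$
On the circle, $s=\iota\omega$ and $|1-\zeta|^2=\omega^2/(1+\omega^2/4)$, and arc length is $d\omega/(1+\omega^2/4)$. Using $L\le G$ in (11),
$$\mathcal E_\varepsilon(X)\le\sum_g\frac{\Gamma_g}g,\qquad\Gamma_g=\frac1{2\pi}\int_{\mathbb R}\Big(\frac{|H|^2}{1+\omega^2/4}+\frac{\gamma^2|1-H|^2}{\omega^2}\Big)d\omega .$$
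We will show that $\Gamma_g\le C\nu\gamma$. The quantity $\Gamma_g^{1/2}$ is a norm of the pair $(H,1-H)$, so the terms of (12) can be estimated separately. The term $s/(s+\alpha_1)$ has squared norm $\gamma^2/(2\alpha_1)\le\gamma/2$.

*Step 2: One band.* Drop the index $m$, except on $\gamma_m$, and put $p=|\iota\omega+a|$ and $\eta=\alpha/|\iota\omega+\alpha|$. Then
$$|\chi|\le\eta|\omega|/p,\qquad\frac1{2p}\le|Y|\le\frac1p,\qquad p^2\le4(1+\omega^2/4).$$
The lower bound on $|Y|$ holds because all its terms lie in one quadrant. With $c_m\le1/4$ and $\gamma_m^2\le4/3$, these bounds show that the integrand of band $m$ is at most $2\Omega$, where
$$\Omega=\eta^2|W|^2(\gamma_m^4/p^2+\gamma_m^2).$$
Note that $\int\eta^2d\omega=\pi\alpha$. We bound $\int\Omega\,d\omega$ on three regions.

1. *$p\le\gamma_m/2$.* Here $|1/W|\ge\gamma_m^2/(2p)-p\ge\gamma_m^2/(4p)$, so $\Omega\le20\eta^2$. The integral is at most $20\min\{\gamma_m,\pi\alpha\}$. The region is empty unless $a\le\gamma_m/2$.

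2. *$p\ge2\gamma_m$.* Here $|1/W|\ge3p/4$, so $\Omega\le3\eta^2\gamma_m^2/p^2$. Using in turn $p^2\ge(\omega^2+4\gamma_m^2)/2$, $p\ge2\gamma_m$, and $p^2=\omega^2+a^2$, the integral is at most $3\pi\min\{\gamma_m,\alpha,\gamma_m^2/a\}$.

3. *$\gamma_m/2<p<2\gamma_m$.* The region is empty unless $a<2\gamma_m$. Put $\theta=\min\{\gamma_m,\alpha\}$. Since $a\le\alpha$, we have $\eta\le\min\{1,\alpha/p\}\le2\theta/\gamma_m$, so $\Omega\le20\theta^2|W|^2$.

   The smallest of the numbers $2^{-j}\alpha$, $j<\nu$, is at most $4\gamma_m$. Indeed, it equals $2a$ if $m<b'$, and it is at most $\alpha_1/\sqrt\kappa\le\gamma$ if $m=b'$. Let $\tau$ be the largest of these numbers not exceeding $4\gamma_m$. Then $\tau\ge\theta$, and on this region
   $$\operatorname{Re}Y\ge\frac1{2\nu}\frac\tau{\omega^2+\tau^2}\ge\frac\theta{40\nu\gamma_m^2}.$$
   The function $W$ is stable and $sW\to1$ as $s\to\infty$. Therefore
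   $$\int|W|^2(a+\gamma_m^2\operatorname{Re}Y)\,d\omega=\int\operatorname{Re}W\,d\omega=\pi .$$
   It follows that the integral of $\Omega$ over this region is at most $800\pi\nu\theta$.

Thus band $m$ has squared norm at most $C\nu\min\{\gamma,\alpha_m,\gamma^2/a_m\}$, with $\gamma^2/0=\infty$.

The square roots of these bounds decrease geometrically over the bands with $\alpha_m\le\gamma$, and likewise over the bands with $a_m\ge\gamma$, as one moves away from $\gamma$. At most one band is of neither type. Hence $\Gamma_g\le C\nu\gamma$, and
$$\mathcal E_\varepsilon(X)\le C\nu\varepsilon\operatorname{Tr}G^{-1/2}.\tag{13}$$

*Step 3: General period.* The values $\xi_m$ for a period are computed at its first step and transmitted during that period, so the algorithm lies in $\mathcal A(b,h)$.

The averaged noise is white with covariance $I/h$. The averaged load $\bar\ell$ is the mean of $h$ random walks, one for each phase, whose steps have covariance at most $\varepsilon^2hI$. By convexity, the mean squared $G$-norm of the error relative to $-G^{-1}M^\top\bar\ell$ is at most $\mathcal E_{\varepsilon h}(X)/h$. By (13), applied with $\varepsilon h$, this is at most $C\nu\varepsilon\operatorname{Tr}G^{-1/2}$.

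Within a period, $\ell(k)-\bar\ell$ has covariance at most $\varepsilon^2hI$. By Assumption 2.3, the remaining error has mean squared $G$-norm at most
$$\varepsilon^2h\operatorname{Tr}(G^{-1}L)\le\varepsilon(n-1)\|G\|^{-1/2}\le\varepsilon\operatorname{Tr}G^{-1/2}.$$
Finally, $\nu\le1+\log(2\kappa)/b$, and Lemma 3.1 completes the proof. ∎

Corollary 4.1 follows from Lemma 3.1 and Theorems 4.1 and 4.2.
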